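# How far is infinity? Optimal approximation of nonparametric priors by finite mixtures with independent jumps

Claude

*Autonomous unpublished manuscript*

## Abstract

A Normalized Independent Finite Point Process is a prior with a random number of atoms whose weights are normalized i.i.d. jumps. We determine how well this class can reproduce the standard nonparametric priors when the jump distribution and the prior on the number of atoms are both chosen optimally. The error is the total variation distance between the partition laws of a fixed number $n\ge8$ of observations. At most $L$ atoms are allowed, and $L\to\infty$. For the Dirichlet process with mass $\alpha$, the smallest error is $\{(\alpha+o(1))\log L/L\}^L$, whereas a deterministic number of atoms permits only polynomial decay. For the normalized stable and generalized Gamma processes of index $\sigma\in(0,1)$, the smallest error is $\exp\{-(c_\sigma+o(1))L^{1/(1+\sigma)}\}$, with an explicit constant $c_\sigma$. The same power of $L$ is optimal for the Pitman–Yor process with positive strength.

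## 1 Introduction

Finite mixtures are often used in place of nonparametric ones, and it is useful to know what the substitution costs. Argiento and De Iorio (2019) introduced a natural class in which to ask this question, the Normalized Independent Finite Point Processes (Norm-IFPP). The number $M$ of components is drawn from a law $q$, and the weights are obtained by normalizing $M$ independent jumps with law $h$. The class extends the mixtures of finite mixtures studied by Miller and Harrison (2018), and all its members share one formula for the partition law and one posterior representation. Argiento and De Iorio link the class to infinite mixtures by a limit theorem. If $M-1$ is Poisson with mean $\Lambda$ and the jumps are Gamma with shape $\alpha/\Lambda$, the Dirichlet process is recovered as $\Lambda\to\infty$. This uses one particular pair $(h,q)$. We ask how fast the convergence can be when both are free.

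Existing error bounds concern specific constructions. The symmetric Dirichlet prior with $L$ components (Ishwaran and Zarepour, 2002) overstates the probability of a tie by $\alpha/\{(1+\alpha)L\}$. Truncating the stick-breaking series gives a geometric error for the Dirichlet process and polynomial bounds for power-law priors (Ishwaran and James, 2001; Campbell et al., 2019). Approximations with i.i.d. jumps have been proposed by Argiento et al. (2016), Lee et al. (2023) and Lijoi et al. (2024). Nguyen et al. (2024) give upper and lower bounds for particular i.i.d. approximations and find them less efficient than truncation in the worst case. The exact finite representation of Mena et al. (2026) is of a different kind, since it recovers the target measure after averaging over the truncation level.

The closest results on optimizing the jump law come from the simulation of Lévy processes. Tankov (2010) obtains compound Poisson schemes of any polynomial order by matching moments of the small jumps. Hackmann and Kuznetsov (2016) approximate Laplace exponents by Gaussian quadrature. We know of no earlier determination of the optimal rate over a class of this kind.

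### 1.1 Contribution of this work

We find the optimal rate over all Norm-IFPPs with at most $L$ components, for the partition of a fixed number $n\ge8$ of observations.

For the Dirichlet process, the $L$th root of the optimal error is asymptotic to $\alpha\log L/L$. Independent jumps can therefore do better than stick-breaking truncation. This is impossible with a deterministic $M$, whatever the jump law, so the prior on $M$ is essential.

For normalized generalized Gamma processes, including the stable one, the optimal error is a stretched exponential, and we compute both its power and its constant. The lower bound holds for every Gibbs-type prior of the same index with positive partition probabilities.

Section 2 defines the approximation problem, and Section 3 derives the constraint behind the lower bounds. Section 4 treats the Dirichlet process and Section 5 the power-law priors. Section 6 discusses what remains open. All proofs are in the Appendix.

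## 2 Normalized Independent Finite Point Processes

**Definition 1.** Let $h$ be a probability law on $(0,\infty)$, $q$ a law on $\{1,2,\dots\}$ and $P_0$ a diffuse probability measure. Let $M\sim q$, $S_i\sim h$ and $\theta_i^\star\sim P_0$ all be independent. The Norm-IFPP with these parameters is
$$P=\sum_{i=1}^M\frac{S_i}{S_1+\dots+S_M}\,\delta_{\theta^\star_i}.$$

Write $\psi(u)=\int e^{-us}h(ds)$ and $\kappa(j,u)=\int s^je^{-us}h(ds)$. By Theorem 1 of Argiento and De Iorio (2019), the exchangeable partition probability function (eppf) of $P$ is $\pi=\sum_mq_m\pi_m$, where
$$\pi_m(n_1,\dots,n_k)=\frac{m!}{(m-k)!}\int_0^\infty\frac{u^{n-1}}{\Gamma(n)}\,\psi(u)^{m-k}\prod_{j=1}^k\kappa(n_j,u)\,du. \tag{1}$$
Here $n=\sum_j n_j$, and $\pi_m=0$ if $k>m$. The derivation of (1) does not need $h$ to have a density. Multiplying the jumps by a constant leaves $\pi$ unchanged.

**Definition 2.** Let $d_n(\pi,\pi_0)$ be the total variation distance between the laws that two eppfs give to the partition of $\{1,\dots,n\}$. The optimal error for a target $\pi_0$ is
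$$D_n(L)=\inf\{d_n(\pi,\pi_0):\ \pi\text{ is the eppf of a Norm-IFPP with }M\le L\text{ a.s.}\}.$$

Each $\pi_m$ is weakly continuous in $h$, so requiring a density does not change the infimum. The distance $d_n$ increases with $n$. For a common $P_0$, it equals the distance between the laws of $n$ draws from the two random measures. It therefore bounds the distance between the laws of the data under any mixture kernel.

Our targets are of *Gibbs type* with index $\sigma\in[0,1)$ (Gnedin and Pitman, 2006). By this we mean
$$\pi_0(n_1,\dots,n_k)=V_{n,k}\prod_{j=1}^k(1-\sigma)_{n_j-1},\qquad V_{n,k}>0,$$
where $(x)_j$ is the rising factorial. The Dirichlet process has $\sigma=0$ and $V_{n,k}=\alpha^k/(\alpha)_n$.

It is convenient to work with Laplace exponents. For a measure $\nu$ on $(0,\infty)$ with total mass $|\nu|$ and $\int\min(1,s)\nu(ds)<\infty$, put
$$\phi(u)=\phi_\nu(u)=\int(1-e^{-us})\,\nu(ds),\qquad x_j(u)=\int(us)^je^{-us}\,\nu(ds)=(-1)^{j-1}u^j\phi^{(j)}(u).$$
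Then $d\phi=x_1\,du/u$ and $\int_0^\infty x_j\,du/u=(j-1)!\,|\nu|$. Comparison of integrands and the Cauchy–Schwarz inequality give
$$x_j\le j!\,\phi,\qquad x_2(u)\le2x_1(u/2),\qquad A:=x_1^2/x_2\le|\nu|-\phi. \tag{2}$$
Also $|\phi(z)|\le\min\{2|\nu|,4\phi(|z|)\}$ for $\operatorname{Re}z\ge0$.

When studying $\pi_m$ for a single $m$ we take $\nu=mh$. Then $\psi=1-\phi/m$, and (1) becomes
$$\pi_m(n_1,\dots,n_k)=\frac{a_{m,k}}{\Gamma(n)}\int_0^\infty\psi^{m-k}\prod_jx_{n_j}\frac{du}u,\qquad a_{m,k}=\frac{m!}{(m-k)!\,m^k}. \tag{3}$$
The weight satisfies $e^{-\phi/\psi}\le\psi^{m-k}\le e^{k-\phi}$.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on the target, on $n$ and on auxiliary parameters that are held fixed, but not on $h$, $q$ or $L$.

## 3 A Constraint on Eight Observations

Fix $\sigma\in[0,1)$, put $\beta=(2-\sigma)/(1-\sigma)$, and define
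$$Q(\pi)=\pi(3,3,1,1)-2\beta\,\pi(3,2,2,1)+\beta^2\pi(2,2,2,2).$$
This functional vanishes on every Gibbs-type eppf of index $\sigma$. All three partitions have four blocks, so for $m\ge4$ Eq. (3) gives
$$Q(\pi_m)=\frac{a_{m,4}}{7!}\int_0^\infty\psi^{m-4}f^2\,\frac{du}u,\qquad f=x_1x_3-\beta x_2^2. \tag{4}$$
Since $Q(\pi_m)\ge0$ for all $m$, no choice of $q$ can cancel an error in $Q$.

The equation $f=0$ is solved by $\phi'(u)\propto(u+b)^{\sigma-1}$. Identity (4) thus reflects the known characterization of the generalized Gamma family among normalized completely random measures by the Gibbs property (Lijoi et al., 2008; Cerquetti, 2008). These solutions have unbounded $\phi$, whereas here $\phi\le m$. Finding the rate amounts to finding how small $f$ can be under this bound. The next lemma reduces the problem to one value of $m$.

**Lemma 1.** *Let $\pi_0$ be of Gibbs type with index $\sigma\in[0,1)$, and fix $0<r<\pi_0(2,1,1,1,1)/\pi_0(2,2,1,1)$. Suppose that a Norm-IFPP has $d=d_8(\pi,\pi_0)\le c$. Then there is an $m$ with $q_m>0$ and $5\le m\le C\,\mathbb E(M)$ such that, for $\nu=mh$,*
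$$\int_0^\infty\psi^{m-4}f^2\,\frac{du}u\le Cd. \tag{5}$$
*Moreover, at some point $u_0>0$,*
$$\phi\le C,\qquad c\le x_1\le C,\qquad c\le x_2\le C,\qquad A\ge r\psi. \tag{6}$$

*Proof:* See Appendix A.1. ∎

## 4 The Dirichlet Process

**Theorem 1.** *Let the target be the Dirichlet process with mass $\alpha>0$. For every fixed $n\ge8$,*
$$\lim_{L\to\infty}\frac{L}{\log L}\,D_n(L)^{1/L}=\alpha.$$

*Proof:* See Appendix A.3. ∎

The rate is attained as follows. The law $h$ comes from the Gamma Lévy intensity, with its small jumps replaced by a Gauss–Legendre rule. The law $q$ is a Poisson law, restricted to a short window below $L$ and corrected at $n$ points. The restriction matters: the proof shows that the error of a configuration with $m$ atoms can be made roughly $(\alpha\log L/L)^m$, so small values of $m$ would dominate.

The next result shows that the prior on $M$ cannot be dispensed with.

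**Proposition 1.** *Let $\pi_0$ be the eppf of the Dirichlet process with mass $\alpha$. There is an $m_0(\alpha)$ such that $d_8(\pi_m,\pi_0)>m^{-21}$ for every $m\ge m_0(\alpha)$ and every jump law $h$.*

*Proof:* See Appendix A.4. ∎

We have not tried to optimize the exponent 21.

## 5 Power-law Priors

### 5.1 Stable and generalized Gamma processes

For $\sigma\in(0,1)$ let $\nu_\sigma(ds)=\sigma s^{-1-\sigma}ds/\Gamma(1-\sigma)$, whose Laplace exponent is $u^\sigma$. The normalized generalized Gamma process $\mathrm{NGG}(\sigma,b)$, $b\ge0$, has Lévy intensity $e^{-bs}\nu_\sigma(ds)$. Any multiplicative constant in the intensity can be absorbed by rescaling, and $b=0$ gives the normalized stable process. Define
$$c_\sigma=\left\{\left(\frac{4\pi(1+\sigma)}{\sigma}\right)^{\sigma}\frac{\sqrt\pi\;\Gamma(1+\sigma/2)}{\Gamma(1-\sigma)\,\Gamma((1+\sigma)/2)}\right\}^{1/(1+\sigma)}.$$

**Theorem 2.** *Fix $\sigma\in(0,1)$ and $n\ge8$, and let $L\to\infty$.*

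*(a) For every Gibbs-type target of index $\sigma$,*
$$D_n(L)\ge\exp\{-(c_\sigma+o(1))L^{1/(1+\sigma)}\}.$$

*(b) For the target $\mathrm{NGG}(\sigma,b)$, with any fixed $b\ge0$,*
$$D_n(L)=\exp\{-(c_\sigma+o(1))L^{1/(1+\sigma)}\}.$$

*Proof:* See Appendix A.6. ∎

The constant depends on neither $b$ nor $n$. For the normalized inverse Gaussian process, $\sigma=1/2$, the exponent is asymptotic to $c_{1/2}L^{2/3}$ with $c_{1/2}\approx2.74$.

The power has a simple explanation. By (5), an error $e^{-N}$ forces $\phi$ to be exponentially close to a generalized Gamma exponent until $u$ is of order $N^{1/\sigma}$. Since $\phi$ is bounded and analytic in a half-plane, the agreement persists for a further factor $N$ in $u$. By that point $\phi$ is of order $N^{1+\sigma}$, and $\phi$ cannot exceed $L$.

### 5.2 Pitman–Yor process

**Corollary 1.** *Let the target be the Pitman–Yor process with discount $\sigma\in(0,1)$ and strength $\alpha>0$, and fix $n\ge8$. There is a $c=c(\sigma,\alpha,n)>0$ such that, as $L\to\infty$,*
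$$\exp\{-(c_\sigma+o(1))L^{1/(1+\sigma)}\}\le D_n(L)\le\exp\{-cL^{1/(1+\sigma)}\}.$$

*Proof:* See Appendix A.7. ∎

The proofs of the lower bounds use the constraint $M\le L$ only through the value $m$ in Lemma 1. They therefore hold under the weaker constraint $\mathbb E(M)\le L$, with $CL$ in place of $L$. In particular, the orders $L\log L$ and $L^{1/(1+\sigma)}$ of the exponents cannot be improved by giving $q$ unbounded support.

## 6 Conclusions

Choosing $h$ and $q$ together changes the accuracy of a finite mixture prior from polynomial to faster than geometric for the Dirichlet process, and to stretched exponential for the power-law priors above. For a fixed sample of at least eight observations, Theorems 1 and 2 show where this improvement stops.

The results have limits. They are not uniform in $n$, and we make no claim about performance at moderate $L$. The jump law in Theorem 2(b) is obtained by duality and has no closed form. The lower bounds concern the latent partition, and a fixed smooth kernel may hide part of the error. They also rely on the independence of the jumps. For the Pitman–Yor process with positive strength we have found the power of $L$ but not the constant.

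## A Appendix: Proofs

### A.1 Proof of Lemma 1

Put $R(\pi)=\pi(2,1,1,1,1)-r\pi(2,2,1,1)$ and $c_0=R(\pi_0)/4>0$. For small $d$ we have $R(\pi)\ge2c_0$. Since $R(\pi_m)\le1$, the set of $m$ with $R(\pi_m)\ge c_0$ has $q$-probability at least $c_0$, and all its elements are at least 5. By Markov's inequality, those with $m\le2\mathbb E(M)/c_0$ have probability at least $c_0/2$.

The terms of $\sum_mq_mQ(\pi_m)=Q(\pi)-Q(\pi_0)\le Cd$ are nonnegative. Hence one of these $m$ has $Q(\pi_m)\le Cd$, and (5) follows from (4).

For this $m$, Eq. (3) gives
$$120c_0\le a_{m,4}\int_0^\infty\psi^{m-5}x_1^2x_2\{(1-4/m)x_1^2-r\psi x_2\}\frac{du}u\le\int_0^me^{5-\phi}x_1x_2(x_1^2-r\psi x_2)_+\,d\phi.$$
By (2), the last integrand is at most $2\phi^4e^{5-\phi}$. A fixed range $\phi\le C$ therefore contributes at least $60c_0$. At some point of that range, $x_1x_2(x_1^2-r\psi x_2)\ge c$. Since $x_1\le\phi$ and $x_2\le2\phi$, this implies (6). ∎

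### A.2 Two auxiliary estimates

The first estimate is a form of the classical two-constants theorem.

**Lemma 2.** *Let $G$ be analytic for $\operatorname{Re}z>0$ and continuous up to the boundary, with $|G|\le1$. For real $z>t>0$ and $w=\sqrt{z^2-t^2}$,*
$$\log|G(z)|\le\frac1\pi\int_{-t}^t\frac{w}{w^2+y^2}\log\big|G\big(\sqrt{t^2-y^2}\big)\big|\,dy.$$

*Proof.* The function $w\mapsto G(\sqrt{w^2+t^2})$ is analytic and bounded by 1 in the right half-plane. Apply the Poisson inequality to its log-modulus, and discard the nonpositive contribution of $|y|>t$. ∎

The second concerns $\sigma=0$, where $f=x_1x_3-2x_2^2$. Differentiation gives $(1/\phi')'=1/A$ and $u(1/A)'=-f/x_1^3$. The first identity expresses $1/x_1$ as a weighted average:
$$\frac1{x_1(u)}=\frac{u_0}u\,\frac1{x_1(u_0)}+\frac1u\int_{u_0}^u\frac{dv}{A(v)}. \tag{A.1}$$

**Lemma 3.** *Let $\sigma=0$, $|\nu|=m$ and $0<\delta\le1$. Suppose that $x_1(u_0)\ge\delta$, $A(u_0)\ge\delta$ and*
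$$\varepsilon:=\Big\{m\,(2/\delta)^7\int_{u_0}^{u_1}f^2\,\frac{du}u\Big\}^{1/2}<1.$$
*Then $|1/A-1/A(u_0)|\le\varepsilon$ on $[u_0,u_1]$.*

*Proof.* Let $[u_0,v]$ be the largest initial subinterval on which $1/A\le2/\delta$. There $1/x_1\le2/\delta$ by (A.1), so
$$\int_{u_0}^vx_1^{-6}\,\frac{du}u=\int_{u_0}^v x_1^{-7}\,d\phi\le m(2/\delta)^7.$$
Cauchy–Schwarz applied to $\int|f|x_1^{-3}du/u$ gives the conclusion on $[u_0,v]$. In particular $1/A(v)<2/\delta$, so $v=u_1$. ∎

### A.3 Proof of Theorem 1

**Lower bound.** Fix $0<\alpha_1<\alpha_2<r<\alpha$. The ratio in Lemma 1 equals $\alpha$, so this $r$ is admissible. Suppose that, along a sequence $L\to\infty$, there are Norm-IFPPs with $M\le L$ and
$$d=d_8(\pi,\pi_0)\le(\alpha_1\log L/L)^L.$$
Take $m\le L$ and $u_0$ from Lemma 1, and put $A_0=A(u_0)\in[c,C]$.

We first show that $m\to\infty$. By (2), $A\le m\psi$. Hence there is a $v>u_0$ with $m\psi(v)=A_0/2$, and $1/A(v)-1/A_0\ge1/A_0$. Lemma 3 then forces $\int_{u_0}^vf^2du/u\ge c/m$. By (5),
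$$d\ge(c/m)\{A_0/(2m)\}^{m-4}.$$
Since $d\to0$, it follows that $m\to\infty$. Consequently $A_0\ge r-o(1)$ by (6). Also $d\le(\alpha_1\log m/m)^m$, because this expression is eventually decreasing in $m$.

Now define $u_1>u_0$ by $m\psi(u_1)=\alpha_2\log m$. By (5),
$$\int_{u_0}^{u_1}f^2\,\frac{du}u\le C(\alpha_1/\alpha_2)^m.$$
Lemma 3 gives $1/A=1/A_0+O(e^{-cm})$ on $[u_0,u_1]$. By (A.1), $c\le x_1\le C$ there. As $\phi(u_1)-\phi(u_0)\ge m/2$, we get $\log(u_1/u_0)\ge cm$. A second use of (A.1) gives
$$x_1(u)=A_0+O(e^{-cm}),\qquad u_1/2\le u\le u_1.$$

Rescale the jumps so that $u_1=2$, and set
$$G(z)=\frac1{2m}\Big\{\phi'(1+z)-\frac{A_0}{1+z}\Big\}.$$
Then $|G|\le1$ in the right half-plane and $|G|\le e^{-cm}$ on $[0,1]$. Lemma 2 gives $|G(z)|\le e^{-cm/z}$ for $z\ge2$. Therefore
$$\alpha_2\log m=m-\phi(2)\ge\int_3^{m/(\log m)^2}\phi'(u)\,du=(A_0-o(1))\log m.$$
This contradicts $\alpha_2<r$. Since $\alpha_1<\alpha$ was arbitrary and $d_n\ge d_8$, the lower bound follows.

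**Upper bound: choice of $h$.** Put $\eta=(\log L)^{-2}$ and $J=\lceil L(\log L)^2\rceil$. Let $s_i$ and $\omega_i$ be the nodes and weights of the $J$-point Gauss–Legendre rule on $[0,\varepsilon]$, where $\varepsilon\le1$. Define
$$\nu=\sum_{i=1}^J\frac{\omega_ie^{-s_i}}{s_i}\delta_{s_i}+\frac{e^{-s}}s\mathbb I_{\{s>\varepsilon\}}ds,\qquad\ell=|\nu|,\qquad h=\nu/\ell.$$
In the rest of this proof, $\phi$ and $x_j$ refer to this $\nu$.

With $P_J$ the Legendre polynomial, exactness of the rule and a classical integral give
$$\sum_i\frac{\omega_i}{s_i}=\int_{-1}^1\frac{1-P_J(x)}{1-x}\,dx=2\sum_{j=1}^J\frac1j.$$
Hence $\ell=\log(1/\varepsilon)+2\log J+O(1)$. By continuity we can choose $\varepsilon$ so that $\lambda:=\alpha\ell=(1-\eta)L$.

Define $u_1$ by $(1+u_1)\varepsilon=J/8$. For $u\le u_1$ and $j\le n$, the Taylor polynomial of degree $2J-j$ approximates $e^{-(1+u)s}$ within $2^{-J}$ on $[0,\varepsilon]$. The rule is exact up to degree $2J-1$, so
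$$\Big|x_j(u)-(j-1)!\Big(\frac u{1+u}\Big)^j\Big|\le2(u\varepsilon)^j2^{-J},\qquad|\phi(u)-\log(1+u)|\le J2^{-J}.$$
Moreover $\ell-\log(1+u_1)=\log J+O(1)$. Thus $\psi(u_1)$ and $1-\log(1+u_1)/\ell$ are positive and bounded by a number $\rho=(\alpha+o(1))\log L/L$.

For $m\ge k$ put
$$W_k(m)=\frac{m!}{(m-k)!\,\ell^k\,\Gamma(n)}\int_0^\ell(1-e^{-y})^{n-1}(1-y/\ell)^{m-k}\,dy,$$
and put $W_k(m)=0$ for $m<k$. Split (1) at $u_1$. Below $u_1$, use the preceding estimates and substitute $y=\log(1+u)$. Above $u_1$, use $\psi\le\rho$, $x_j\le j!\ell$ and $\int x_j\,du/u=(j-1)!\ell$. Uniformly for $m$ in the window $I=[(1-2\eta)L,L]$, this gives
$$\pi_m(n_1,\dots,n_k)=W_k(m)\prod_j(n_j-1)!+O(\Delta), \tag{A.2}$$
where
$$\Delta=L^C\big(2^{-J}+\rho^{(1-2\eta)L-n}\big)=\{(\alpha+o(1))\log L/L\}^L.$$

**Upper bound: choice of $q$.** Let $p_m$ be the Poisson probabilities with mean $\lambda$. Summing under the integral,
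$$\sum_{m\ge0}p_mW_k(m)=\frac{\alpha^k}{\Gamma(n)}\int_0^\ell(1-e^{-y})^{n-1}e^{-\alpha y}\,dy=\frac{\alpha^k}{(\alpha)_n}+O(e^{-\lambda}).$$
Since $W_k(m)\le m^k\ell$, Chernoff's bound yields
$$e_k:=\frac{\alpha^k}{(\alpha)_n}-\sum_{m\in I}p_mW_k(m)=O(L^Ce^{-c\eta^2L}).$$

We cancel these $n$ errors exactly. For $i=1,\dots,n$ let $m_i=\lfloor\lambda+i\eta^2L\rfloor\in I$ and $\beta_i=m_i/\ell$. The $\beta_i$ tend to $\alpha$ and are separated by at least $c\eta^2$. The functions $(1-y/\ell)_+^{m_i-k}$ and $e^{-\beta_iy}$ differ by $O(1/L)$ in $L^1(0,\infty)$, so
$$W_k(m_i)=\beta_i^k/(\beta_i)_n+O(1/L).$$
The leading matrix is a scaled Vandermonde matrix whose inverse has norm $O(\eta^{-2n})=o(L)$. Hence the system $\sum_it_iW_k(m_i)=e_k$, $k=1,\dots,n$, has a solution with $|t_i|\le L^Ce^{-c\eta^2L}$.

By Stirling's formula, $p_{m_i}\ge L^{-1}e^{-C\eta^4L}$, which exceeds $|t_i|$ for large $L$. Thus $q=p\,\mathbb I_I+\sum_it_i\delta_{m_i}$ is nonnegative, has mass at most 2, and satisfies $\sum_mq_mW_k(m)=\alpha^k/(\alpha)_n$. By (A.2),
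$$\sum_mq_m\pi_m=\pi_0+O(\Delta).$$
Summing over partitions shows that $q$ has mass $1+O(\Delta)$. Normalizing $q$ gives $D_n(L)\le C\Delta$. ∎

### A.4 Proof of Proposition 1

Suppose that $d=d_8(\pi_m,\pi_0)\le m^{-21}$ with $m$ large, and take $\nu=mh$. Then (5) holds by (4). Consider $X=x_1^2$ and $Y=\psi x_2$ in $L^2(\psi^{m-4}du/u)$. By (3),
$$6\pi_m(1,1,1,1)=a_{m,4}\|X\|^2,\quad6\pi_m(2,1,1)=a_{m,3}\langle X,Y\rangle,\quad6\pi_m(2,2)=a_{m,2}\|Y\|^2.$$
Both norms therefore lie in $[c,C]$. The Dirichlet process has $\pi_0(2,1,1)^2=\pi_0(1,1,1,1)\pi_0(2,2)$, so
$$\min_t\frac{\|Y-tX\|^2}{\|Y\|^2}=1-\frac{\langle X,Y\rangle^2}{\|X\|^2\|Y\|^2}=\frac1{m-2}+O(d). \tag{A.3}$$

Let $u_0$ be the first point at which $x_1=m^{-2}$. It exists because $x_1(0+)=0$ and $\|X\|^2\le C\sup x_1^3$. Define $u_1$ by $\phi(u_1)=4\log m$.

On $(0,u_0)$ we have $x_1\le m^{-2}$ and $x_2(u)\le2x_1(u/2)\le2m^{-2}$. Since $\psi$ decreases and $\int\psi^{m-4}d\phi\le C$, this interval contributes $O(m^{-2})$ to each squared norm. So does $(u_1,\infty)$, by the bounds $\psi^{m-4}\le e^{4-\phi}$ and $x_j\le j!\phi$ and the identity $\int x_2\,du/u=m$. In particular $u_0<u_1$.

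On $[u_0,u_1]$ we have $\psi^{m-4}\ge cm^{-4}$, so $\int_{u_0}^{u_1}f^2du/u\le Cm^{-17}$. Lemma 3 applies with $\delta=m^{-2}/2$ and gives $1/A=t+O(1/m)$ there, where $t=1/A(u_0)$. On the same interval $Y=\psi X/A$ and $\psi=1-O(\log m/m)$. Comparing norms shows that $t\le C$. Hence $\|Y-tX\|^2=O\{(\log m)^2/m^2\}$, which contradicts (A.3). ∎

### A.5 Approximating $u^\sigma$ by bounded Laplace exponents

Fix $\sigma\in(0,1)$, and define $K$, $a$ and $\tau$ by
$$K=\frac{\Gamma(1-\sigma)}{4^\sigma},\qquad a^\sigma=\frac{\Gamma((1+\sigma)/2)}{\sqrt\pi\,\Gamma(1+\sigma/2)},\qquad\tau=\frac{a\sigma}{\pi(1+\sigma)}.$$
Then $c_\sigma^{-(1+\sigma)}=K\tau^\sigma$. Two Beta integrals give
$$\frac2\pi\int_0^1\sigma y^{\sigma-1}\arccos y\,dy=a^\sigma<1,\qquad a^\sigma\int_0^1(1-y^2)^{\sigma/2}dy=\frac1{1+\sigma}. \tag{A.4}$$

We use the quadrature theorem of Frappier and Olivier (1993), in the form proved by Grozev and Rahman (1995). *For $\mu>-1$, let $j_k$ be the positive zeros of the Bessel function $J_\mu$. There are weights $w_k>0$ such that $\int_0^\infty x^{2\mu+1}g(x)\,dx=\sum_kw_kg(j_k)$ for every even entire $g$ of exponential type at most 2 for which the integral converges absolutely.*

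The next lemma belongs to the classical theory of extremal band-limited functions (compare Holt and Vaaler, 1996). We include a proof in the form needed here.

**Lemma 4.** *(a) Let $F$ be entire, with $F(0)=0$ and $|F(s)|\le C_\epsilon e^{(2+\epsilon)\sqrt{|s|}}$ for every $\epsilon>0$. Suppose that on $(0,\infty)$ it is real, at most 1 and $\nu_\sigma$-integrable. Then $\int F\,d\nu_\sigma\le K$.*

*(b) If $\nu$ is finite and $\phi_\nu(u)-u^\sigma=O(e^{-t/u})$ as $u\downarrow0$, with $t>0$, then $|\nu|\ge Kt^\sigma$.*

*Proof.* The function $\mathcal J(x)=\Gamma(1-\sigma)(x/2)^\sigma J_{-\sigma}(x)$ is even and entire of type 1. It satisfies $\mathcal J(0)=1$ and $\mathcal J(x)=O(x^{\sigma-1/2})$ as $x\to\infty$. So $F_*(s)=1-\mathcal J(\sqrt s)^2$ satisfies the hypotheses of (a). Integration by parts and formula 6.512(3) of Gradshteyn and Ryzhik (2007) give
$$\int F_*\,d\nu_\sigma=2K\int_0^\infty J_{-\sigma}(x)J_{1-\sigma}(x)\,dx=K.$$

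(a) Apply the quadrature theorem with $\mu=-\sigma$ to $F(x^2)/x^2$. It gives $\int F\,d\nu_\sigma=\sum_kp_kF(j_k^2)$, with $p_k>0$ independent of $F$. Taking $F=F_*$ shows that $\sum_kp_k=K$, and (a) follows.

(b) By scaling, assume $t=1$. The function
$$Z(\xi)=\int(1-\cos\xi\sqrt s)\,(\nu-\nu_\sigma)(ds)$$
is continuous and $O(1+|\xi|^{2\sigma})$. A Gaussian integral gives
$$\int_0^\infty e^{-\xi^2/(4u)}Z(\xi)\,d\xi=\sqrt{\pi u}\,\{\phi_\nu(u)-u^\sigma\}.$$
Thus the Laplace transform of $y^{-1/2}Z(2\sqrt y)$ is $O(e^{-w})$ as $w\to+\infty$. It is also bounded for $\operatorname{Re}w\ge1$. The Phragmén–Lindelöf principle in the two quadrants shows that its product with $e^w$ is bounded in that half-plane. By the Paley–Wiener theorem the original function vanishes on $(0,1)$. Hence $Z=0$ on $[-2,2]$.

Let $\chi$ be a real even Schwartz function with $\chi(0)=1$ and Fourier transform supported in $[-1,1]$. Put $g(x)=\mathcal J((1-\epsilon)x)\chi(\epsilon x)$. Then $g^2$ is an even Schwartz function with $g(0)^2=1$ and Fourier transform supported in $[-2,2]$. Integrating $Z$ against this transform gives
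$$|\nu|\ge\int\{1-g(\sqrt s)^2\}\,\nu(ds)=\int\{1-g(\sqrt s)^2\}\,\nu_\sigma(ds).$$
As $\epsilon\to0$, the integrand is dominated by $C\min(s,1+s^{\sigma-1/2})$, and the right side tends to $K$. ∎

The next lemma is the main step in the construction. It shows that the mass needed to interpolate $u^\sigma$ is governed by the sum of the nodes. The same sum sets the scale in Newman's (1976) inequality for Müntz polynomials.

**Lemma 5.** *For every $\epsilon>0$ there is a $\delta>0$ with the following property. Suppose that $u_1>u_2>\dots>0$, $2\sum_ju_j\le T$, $u_1\le\delta T$ and $T\ge1/\delta$. Then there is a measure $\nu$ on $(0,\infty)$ such that*
$$\phi_\nu(u_j)=u_j^\sigma\ \text{ for all }j,\qquad\nu\ge\tfrac12\nu_\sigma\ \text{ on }[1,2],\qquad|\nu|\le(K+\epsilon)T^\sigma.$$

*Proof. Step 1: duality.* Set aside the measure $\frac12\nu_\sigma\mathbb I_{[1,2]}$, whose mass is negligible compared with $T^\sigma$. Multiply the jumps by $T$, and divide the nodes by $T$ and the masses by $T^\sigma$. Now $\sum_ju_j\le1/2$ and $u_j\le\delta$. We must match the exponent of
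$$\mu=\nu_\sigma-\tfrac12\nu_\sigma\mathbb I_{[T,2T]}$$
at the nodes, using mass at most $K'=K+\epsilon/2$.

It suffices to prove that, for small $\delta$ and every finite real sum $F(s)=\sum_{j\le J}c_j(1-e^{-u_js})$,
$$F\le1\text{ on }(0,\infty)\quad\Longrightarrow\quad\int F\,d\mu\le K'. \tag{A.5}$$
Indeed, the curve $\{(1-e^{-u_js})_{j\le J}:0\le s\le\infty\}$ is compact and contains the origin. By separation, (A.5) places $(\phi_\mu(u_j))_{j\le J}$ in $K'$ times its convex hull. This gives a measure of mass $K'$ on $[0,\infty]$ that matches the first $J$ values. A weak limit as $J\to\infty$ matches all of them. The limit has no atom at $\infty$, because $\phi_\mu(u_j)\to0$, and an atom at 0 can be discarded.

*Step 2: growth of exponential sums.* Let $0<\rho\le1/4$ and $\delta\le\rho^2$. We claim that, with an absolute constant $C$,
$$|F(s)|\le C\rho^{-C}e^{\rho|s|+1/\rho}\int_0^\infty\frac{|F(t)|}{(1+t)^2}\,dt,\qquad s\in\mathbb C. \tag{A.6}$$
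Put
$$B(z)=\prod_{j\le J}\frac{z-u_j}{z+u_j},\qquad\Theta(z)=\Big(\frac z{z+1}\Big)^4B(z).$$
For $|w|=\rho$, the rational function $\{1-\Theta(z)/\Theta(w)\}/(z-w)$ vanishes at infinity and has all its poles in the open left half-plane. It is therefore the Laplace transform of an exponentially decaying function $k_w$. At $z=u\in\{0,u_1,\dots,u_J\}$ it equals $1/(u-w)$. Cauchy's formula gives
$$F(s)=-\frac1{2\pi i}\oint_{|w|=\rho}e^{-ws}\int_0^\infty F(t)k_w(t)\,dt\,dw.$$
So (A.6) follows if $|k_w(t)|\le C\rho^{-C}e^{1/\rho}(1+t)^{-2}$.

For $|z|\ge\rho/2$, the expansion $\log B(z)=-2\sum_j\operatorname{artanh}(u_j/z)$ gives $|\log B(z)|\le1/|z|+C$ and $|B'/B|\le C/|z|^2$. Hence
$$|1/\Theta(w)|\le C\rho^{-4}e^{1/\rho},\qquad|\Theta(z)/\Theta(w)|\le C\quad\text{for }|z-w|\le2\rho^2.$$
On the imaginary axis $z=iy$ we have $|B|=1$, $|B'|\le y^{-2}$ and $|B''|\le y^{-4}+2|y|^{-3}$. The factor $z^4$ removes the singularity of these bounds at zero, so
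$$|(\Theta-1)^{(p)}(iy)|\le C(1+|y|)^{-1-p},\qquad p=0,1,2.$$

The Laplace transform of $k_w(t)-\{1-1/\Theta(w)\}e^{-t}$ is
$$g(z)=\frac{\{1-1/\Theta(w)\}(1+w)}{(z-w)(z+1)}+\frac{1-\Theta(z)}{\Theta(w)(z-w)}.$$
It satisfies $|g(iy)|+|g''(iy)|\le C\rho^{-C}e^{1/\rho}(1+|y|)^{-2}$. For $|iy-w|\ge\rho^2$ this is immediate from the bounds above. For $|iy-w|<\rho^2$ it follows from Cauchy's estimates on the circle $|z-w|=2\rho^2$, inside which $g$ is analytic. Fourier inversion of $g$ and $g''$ gives the required bound on $k_w$.

*Step 3: compactness.* Suppose that (A.5) fails along a sequence with $\delta\to0$, and put $I=\int|F|\,d\nu_\sigma$. By (A.6) with $\rho=1/4$ and Schwarz's lemma, $|F(s)|\le CIs$ on $[0,1]$. Together with $F\le1$ this gives $\int F_+\,d\nu_\sigma\le C(1+I^\sigma)$. Since $\int F\,d\mu>0$ and $\nu_\sigma/2\le\mu\le\nu_\sigma$,
$$I\le3\int F_+\,d\nu_\sigma\le C(1+I^\sigma).$$
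Hence $I\le C$.

By (A.6) and Montel's theorem, a subsequence converges locally uniformly to an entire function $F_\infty$. The limit satisfies $|F_\infty(s)|\le C\rho^{-C}e^{\rho|s|+1/\rho}$ for every $\rho\le1/4$. Taking $\rho=|s|^{-1/2}$ gives the growth condition of Lemma 4(a), and Fatou's lemma gives integrability. Finally, $d\mu/d\nu_\sigma\to1$ pointwise and $F\le\min(1,Cs)$. The reverse Fatou lemma yields
$$\limsup\int F\,d\mu\le\int F_\infty\,d\nu_\sigma\le K,$$
a contradiction. ∎

We now choose the nodes. Their distribution is a superposition of equilibrium measures, an idea familiar from Buyarov and Rakhmanov (1999).

**Lemma 6.** *As $N\to\infty$, there are measures $\nu$ with $|\nu|\le(K\tau^\sigma+o(1))N^{1+\sigma}$ and $\nu\ge\frac12\nu_\sigma$ on $[1,2]$, such that $E(u)=\phi_\nu(u)-u^\sigma$ satisfies*
$$|u^jE^{(j)}(u)|\le u^\sigma\exp\{-(N-u^\sigma)/2+o(N)\}$$
*uniformly for $0<u^\sigma\le2N$ and $0\le j\le n$.*

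*Proof.* On $(0,t)$ let $\lambda_t(dv)=2t\,dv/(\pi^2v\sqrt{t^2-v^2})$. Then $\int v\,\lambda_t(dv)=t/\pi$ and
$$\int\log\Big|\frac{u+v}{u-v}\Big|\,\lambda_t(dv)=\frac2\pi\arcsin\min(1,t/u).$$
For $u>t$ this follows by expanding in powers of $1/u$. For $u\le t$ it follows by analytic continuation and taking real parts.

Put $\lambda=\int_0^a\lambda_t\,\sigma a^{-\sigma}t^{\sigma-1}dt$. Then $\int v\,\lambda(dv)=\tau$, and (A.4) gives, for all $u>0$,
$$\int\log\Big|\frac{u+v}{u-v}\Big|\,\lambda(dv)=1-\frac{2\sigma}{\pi a^\sigma}\int_0^{\min(u,a)}t^{\sigma-1}\arccos(t/u)\,dt\ge1-u^\sigma. \tag{A.7}$$
The density of $\lambda$ with respect to $dv/v$ on $(0,a)$ lies between $2\pi^{-2}\{1-(v/a)^\sigma\}$ and a constant.

Define $v_j\le a$ by $\frac N2\lambda([v_j,a])=j-1$, and put $u_j=N^{1/\sigma}v_j$. For large $N$ we have $u_j\le2u_{j+1}$. Also
$$u_1=aN^{1/\sigma},\qquad2\sum_ju_j\le T:=\tau N^{1+1/\sigma}+2aN^{1/\sigma}.$$
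Lemma 5 provides an interpolating measure $\nu$ with the stated mass and the stated lower bound on $[1,2]$.

Let $B(z)=\prod_{j\ge1}(z-u_j)/(z+u_j)$. For $y>0$, the set of $v$ where the kernel in (A.7) exceeds $y$ is an interval. The number of $v_j$ in it is at least $N/2$ times its $\lambda$-measure, minus one. For $y\ge1$ that measure is $O(e^{-y})$. Integrating over $0<y<\log N$ and using (A.7) at $uN^{-1/\sigma}$ gives
$$|B(u)|\le CNe^{-(N-u^\sigma)/2},\qquad u>0.$$

Interpolation and monotonicity give $\phi_\nu(u)\le2u^\sigma$ for $u\le u_1$. For $u\ge u_1$ we have $\phi_\nu(u)\le|\nu|\le CNu^\sigma$. So $E(z)/z^\sigma$ is bounded by $CN$ in the right half-plane and vanishes at every $u_j$. Dividing out the Blaschke product $B$ yields
$$|E(u)|\le CN^2u^\sigma e^{-(N-u^\sigma)/2}.$$

For the derivatives, fix $\epsilon>0$ and an integer $p>n$. Let $u^\sigma\le2N$ and $g(y)=u^{-\sigma}E(uy)$ on $[1,1+\epsilon]$. In the supremum norm,
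$$\|g\|\le X:=CN^2e^{-(N-u^\sigma)/2+\epsilon N},$$
and $\|g^{(p)}\|\le CN$ by (2). The Landau–Kolmogorov inequality
$$\|g^{(j)}\|\le C\|g\|^{1-j/p}(\|g\|+\|g^{(p)}\|)^{j/p}$$
gives $|g^{(j)}(1)|\le CXe^{nN/p}$. Since $\epsilon$ and $p$ are arbitrary, the lemma follows. ∎

### A.6 Proof of Theorem 2

**Part (a).** Consider a sequence of Norm-IFPPs with $d_8(\pi,\pi_0)\le e^{-N}$ and $N\to\infty$. Take $m$ and $u_0$ from Lemma 1. Since $c_\sigma^{-(1+\sigma)}=K\tau^\sigma$, it suffices to show that
$$\liminf m/N^{1+\sigma}\ge K\tau^\sigma.$$
Passing to a subsequence, we may assume that $m/N^{1+\sigma}\to\ell<\infty$.

*Step 1: the real axis.* The ratio $\varrho=-\phi'/\phi''=ux_1/x_2$ satisfies
$$\varrho'=\frac1{1-\sigma}+\frac f{x_2^2},\qquad(\log\phi')'=-\frac1\varrho. \tag{A.8}$$
Define $b_*$ by $(1-\sigma)\varrho(u_0)=u_0+b_*$. Rescale the jumps so that $\phi'(u_0)=\sigma(u_0+b_*)^{\sigma-1}$. By (6), both $u_0$ and $u_0+b_*$ then lie in $[c,C]$. Put
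$$\phi_*(u)=\phi(u_0)+(u+b_*)^\sigma-(u_0+b_*)^\sigma,\qquad\varrho_*(u)=\frac{u+b_*}{1-\sigma}.$$

The function $H=\phi/\psi$ increases to infinity, and $H(u_0)\le C$ by (2) and (6). Fix $p\in(a^\sigma,1)$ and define $u_1$ by $H(u_1)=pN$. By (5) and the bound $\psi^{m-4}\ge e^{-H}$,
$$\Big(\int_{u_0}^uf^2\,\frac{dv}v\Big)^{1/2}\le Ce(u),\qquad e(u):=\exp\{-(N-H(u))/2\}.$$
The function $e$ is increasing, and it is exponentially small in $N$ on $[u_0,u_1]$.

Let $[u_0,v]$ be the largest initial subinterval of $[u_0,u_1]$ on which $\varrho/\varrho_*$ and $\phi'/\phi_*'$ lie in $[1/2,2]$. On it, $x_2=u^2\phi'/\varrho\ge c$. Also $v\le N^C$, because $\phi\le m$. Integrating the two equations in (A.8) gives
$$|\varrho-\varrho_*|+|\log(\phi'/\phi_*')|\le N^Ce(u).$$
For large $N$ this forces $v=u_1$. One more integration gives
$$|\phi(u)-\phi_*(u)|\le N^Ce(u),\qquad u_0\le u\le u_1. \tag{A.9}$$

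By (2), $m-\phi(u_1)\ge\phi'(u_1)\varrho(u_1)\ge c\phi(u_1)$, so $\psi(u_1)\ge c$. Pass to a subsequence along which $\psi(u_1)\to\omega\in(0,1]$. Then $u_1^\sigma\sim p\omega N$, and $H(u)\le u^\sigma/\omega+o(N)$ uniformly on $[u_0,u_1]$.

*Step 2: analytic continuation.* Put $T=N^{1+1/\sigma}$ and $t=a(\omega N)^{1/\sigma}$. Since $a^\sigma<p$, we have $u_0+t<u_1$ for large $N$. Since $m\le CT^\sigma$, the function
$$G(z)=\frac{(\phi-\phi_*)(u_0+z)}{C(T+z)^\sigma}$$
is bounded by 1 in the right half-plane when $C$ is large. By (A.9),
$$\log|G(u)|\le-(N-u^\sigma/\omega)/2+o(N),\qquad0\le u\le t.$$
Fix $\zeta>0$ and apply Lemma 2 at $z=T\zeta$. Using $t/T\to0$ and (A.4),
$$\log|G(T\zeta)|\le-\frac1{2\pi T\zeta}\int_{-t}^t\Big\{N-\frac{(t^2-y^2)^{\sigma/2}}\omega\Big\}dy+o(1)=-\frac{\tau\omega^{1/\sigma}}\zeta+o(1).$$

*Step 3: the limit.* The function $\zeta\mapsto T^{-\sigma}\phi(T\zeta)$ is the Laplace exponent of a measure of mass $m/N^{1+\sigma}$. Along a subsequence, these measures converge weakly on $[0,\infty]$ to a measure of mass $\ell$. By Step 2, the exponent $\phi_\infty$ of the limit satisfies
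$$|\phi_\infty(\zeta)-\zeta^\sigma|\le C(1+\zeta)^\sigma\exp(-\tau\omega^{1/\sigma}/\zeta).$$
Letting $\zeta\to0$ shows that there is no atom at $\infty$. Lemma 4(b), applied to the restriction to $(0,\infty)$, gives $\ell\ge K\tau^\sigma\omega$.

In particular $\ell>0$, so $\psi(u_1)=1-O(N/m)\to1$. Thus $\omega=1$, which proves (a).

**Part (b).** Only the upper bound remains. For a Laplace exponent $\phi$, let $\Pi(\phi)$ be the vector indexed by the partitions of $\{1,\dots,n\}$ with entries
$$\frac1{\Gamma(n)}\int_0^\infty e^{-\phi}\prod_jx_{n_j}\,\frac{du}u.$$
For $\phi_0(u)=(u+b)^\sigma-b^\sigma$ we have $\Pi(\phi_0)=\pi_0$ (James et al., 2009). For a finite measure of mass $\ell$, Eq. (1) gives
$$\Pi(\phi)=\sum_{m\ge1}e^{-\ell}\frac{\ell^m}{m!}\,\pi_m, \tag{A.10}$$
where $h$ is the normalized measure.

*Step 1: expansion.* Take $\nu$ from Lemma 6, and put $\nu^b=e^{-bs}\nu$. Then $\gamma=\phi_{\nu^b}-\phi_0$ equals $E(u+b)-E(b)$. Uniformly for $u^\sigma\le N$,
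$$\Delta(u):=\sum_{j=0}^n|u^j\gamma^{(j)}(u)|\le\min(1,u^\sigma)\exp\{-(N-u^\sigma)/2+o(N)\}. \tag{A.11}$$
Let $\mathcal L$ be the linearization of $\Pi$ at $\phi_0$. Writing $x_j^0$ for the functions $x_j$ of $\phi_0$, its entries are
$$\mathcal L\gamma=\frac1{\Gamma(n)}\int_0^\infty e^{-\phi_0}\Big\{-\gamma\prod_jx^0_{n_j}+\sum_i(-1)^{n_i-1}u^{n_i}\gamma^{(n_i)}\prod_{j\ne i}x^0_{n_j}\Big\}\frac{du}u.$$
We claim that every positive measure of mass $O(N^{1+\sigma})$ whose exponent $\phi_0+\gamma$ obeys (A.11) satisfies
$$|\mathcal L\gamma|\le e^{-N/2+o(N)},\qquad|\Pi(\phi_0+\gamma)-\pi_0-\mathcal L\gamma|\le e^{-N+o(N)}. \tag{A.12}$$

To see this, split the integrals at $u^\sigma=(1-\epsilon)N$. Below this point $\Delta\le1$ for large $N$. The linear term and the Taylor remainder are then bounded by
$$C\int e^{-u^\sigma}(1+u^\sigma)^n\Delta(u)^i\,\frac{du}u,$$
with $i=1$ and $i=2$ respectively, and (A.11) applies. Above this point both exponents are at least $(1-\epsilon)N-C$. By (2) and the bound on the mass, the tails of $\Pi(\phi_0+\gamma)$, $\pi_0$ and $\mathcal L\gamma$ are each at most $N^Ce^{-(1-\epsilon)N}$. Since $\epsilon$ is arbitrary, (A.12) follows.

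*Step 2: removing the linear term.* Let $\mathbf v(s)$ be the image under $\mathcal L$ of the function $u\mapsto1-e^{-us}$. This vector is analytic for $\operatorname{Re}s>0$. For $s>0$, its defining integral is bounded in absolute value by $C\min(1,s)$. Fubini's theorem gives
$$\mathcal L\gamma=\int\mathbf v(s)\,e^{-bs}(\nu-\nu_\sigma)(ds).$$
So $\mathcal L\gamma$ belongs to the finite-dimensional space $\mathcal V=\operatorname{span}\{\mathbf v(s):s>0\}$.

By analyticity, a linear functional that annihilates $\mathbf v$ on $[1,2]$ annihilates $\mathcal V$. The map $g\mapsto\int_1^2\mathbf v(s)g(s)\,ds$ from $C[1,2]$ to $\mathcal V$ is therefore onto, and it has a linear right inverse that does not depend on $N$. We can thus choose $g$ with
$$\int_1^2\mathbf v(s)g(s)\,ds=\mathcal L\gamma,\qquad\|g\|_\infty\le e^{-N/2+o(N)}.$$

Put $\tilde\nu=\nu^b-g\,\mathbb I_{[1,2]}ds$. This measure is positive for large $N$, because $\nu\ge\frac12\nu_\sigma$ on $[1,2]$. It still satisfies (A.11), and its linear term is zero. By (A.12),
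$$|\Pi(\phi_{\tilde\nu})-\pi_0|\le e^{-N+o(N)},\qquad\ell:=|\tilde\nu|\le(K\tau^\sigma+o(1))N^{1+\sigma}.$$

*Step 3: the prior on $M$.* Given $L$ and $\epsilon>0$, define $N$ by $L=(1+\epsilon)K\tau^\sigma N^{1+\sigma}$. Take $h=\tilde\nu/\ell$, and let $q$ be the Poisson law with mean $\ell$ conditioned on $\{1,\dots,L\}$.

The Poisson mass above $L$ is at most $e^{-cL}=o(e^{-N})$. Summing (A.10) over partitions shows that the mass at zero is at most $e^{-N+o(N)}$. Hence $D_n(L)\le e^{-N+o(N)}$. Letting $\epsilon\to0$ proves (b). ∎

### A.7 Proof of Corollary 1

The lower bound is Theorem 2(a). For the upper bound, take $b=1$ in the preceding proof. By Proposition 21 of Pitman and Yor (1997), the target eppf is the mean of $\Pi(t\phi_0)$ when $t$ has the $\mathrm{Gamma}(\alpha/\sigma,1)$ law. The mean of a bounded finite-dimensional random vector is a finite convex combination of its values. So on $n$ observations
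$$\pi_0=\sum_{i=1}^kp_i\,\Pi(t_i\phi_0)$$
for some probabilities $p_i$ and some $t_i>0$, none of which depend on $L$.

Split the integrals at $u^\sigma=N/2$, and use (A.11) below that point and the tail bounds above it. This gives $\Pi(t_i\phi_{\nu^b})=\Pi(t_i\phi_0)+O(e^{-cN})$ for each $i$.

All the measures $t_i\nu^b$ have the same normalization $h$. By (A.10), the combination $\sum_ip_i\Pi(t_i\phi_{\nu^b})$ corresponds to this $h$ and a mixture of Poisson laws for $M$, with means $O(N^{1+\sigma})$. Choose $N=cL^{1/(1+\sigma)}$ with $c$ so small that all the means are at most $L/2$. Conditioning on $1\le M\le L$, as in Step 3 above, changes the eppf by $O(e^{-cN})$. ∎

## References

Argiento, R., Bianchini, I. and Guglielmi, A. (2016) Posterior sampling from ε-approximation of normalized completely random measure mixtures. *Electronic Journal of Statistics*, **10**, 3516–3547.

Argiento, R. and De Iorio, M. (2019) Is infinity that far? A Bayesian nonparametric perspective of finite mixture models. arXiv:1904.09733. Published in *Annals of Statistics*, **50** (2022). Theorem numbers refer to the 2019 version.

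Buyarov, V. S. and Rakhmanov, E. A. (1999) Families of equilibrium measures in an external field on the real axis. *Sbornik: Mathematics*, **190**, 791–802.

Campbell, T., Huggins, J. H., How, J. P. and Broderick, T. (2019) Truncated random measures. *Bernoulli*, **25**, 1256–1288.

Cerquetti, A. (2008) On a Gibbs characterization of normalized generalized Gamma processes. *Statistics and Probability Letters*, **78**. arXiv:0707.3408.

Frappier, C. and Olivier, P. (1993) A quadrature formula involving zeros of Bessel functions. *Mathematics of Computation*, **60**, 303–316.

Gnedin, A. and Pitman, J. (2006) Exchangeable Gibbs partitions and Stirling triangles. *Journal of Mathematical Sciences*, **138**, 5674–5685.

Gradshteyn, I. S. and Ryzhik, I. M. (2007) *Table of Integrals, Series, and Products*, 7th edn. Academic Press.

Grozev, G. R. and Rahman, Q. I. (1995) A quadrature formula with zeros of Bessel functions as nodes. *Mathematics of Computation*, **64**, 715–725.

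Hackmann, D. and Kuznetsov, A. (2016) Approximating Lévy processes with completely monotone jumps. *Annals of Applied Probability*, **26**. arXiv:1404.0597.

Holt, J. J. and Vaaler, J. D. (1996) The Beurling–Selberg extremal functions for a ball in Euclidean space. *Duke Mathematical Journal*, **83**, 203–248.

Ishwaran, H. and James, L. F. (2001) Gibbs sampling methods for stick-breaking priors. *Journal of the American Statistical Association*, **96**, 161–173.

Ishwaran, H. and Zarepour, M. (2002) Exact and approximate sum representations for the Dirichlet process. *Canadian Journal of Statistics*, **30**, 269–283.

James, L. F., Lijoi, A. and Prünster, I. (2009) Posterior analysis for normalized random measures with independent increments. *Scandinavian Journal of Statistics*, **36**, 76–97.

Lee, J., Miscouridou, X. and Caron, F. (2023) A unified construction for series representations and finite approximations of completely random measures. *Bernoulli*, **29**. arXiv:1905.10733.

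Lijoi, A., Prünster, I. and Rigon, T. (2024) Finite-dimensional discrete random structures and Bayesian clustering. *Journal of the American Statistical Association*, **119**.

Lijoi, A., Prünster, I. and Walker, S. G. (2008) Investigating nonparametric priors with Gibbs structure. *Statistica Sinica*, **18**, 1653–1668.

Mena, R. H., Merkatas, C., Nicoleris, T. and Rodríguez, C. E. (2026) Exact two-stage finite-mixture representations for species sampling processes. arXiv:2512.24414.

Miller, J. W. and Harrison, M. T. (2018) Mixture models with a prior on the number of components. *Journal of the American Statistical Association*, **113**, 340–356.

Newman, D. J. (1976) Derivative bounds for Müntz polynomials. *Journal of Approximation Theory*, **18**, 360–362.

Nguyen, T. D., Huggins, J., Masoero, L., Mackey, L. and Broderick, T. (2024) Independent finite approximations for Bayesian nonparametric inference. *Bayesian Analysis*, **19**. arXiv:2009.10780.

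Pitman, J. and Yor, M. (1997) The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Annals of Probability*, **25**, 855–900.

Tankov, P. (2010) High order weak approximation schemes for Lévy-driven SDEs. arXiv:1012.5806.
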